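# A Short Proof that Memory Does Not Improve the Prediction Exponent of a Markov Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction of a stationary, irreducible, first-order Markov source, with finite source and prediction alphabets, is considered under the criterion of the exponential decay rate of the probability of excess loss. Sabbag and Merhav showed, for aperiodic sources, that time-varying predictors with memory size one achieve the same exponent as those with any finite memory. We give a short proof of this theorem, valid at every loss level, from the Perron–Frobenius theorem and a one-step inequality. The same proof shows that infinite memory does not increase the exponent, and that a time-invariant predictor with memory size one attains it.

## 1 Introduction

Consider a predictor that observes a finite-alphabet, first-order Markov source and guesses each symbol before it appears, with the aim of making it unlikely that the total loss over $n$ steps reaches $nd$. The last symbol determines the law of the future, but it does not reveal how much loss has already accumulated. A longer memory might therefore be expected to help.

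Sabbag and Merhav [1, Th.1] showed that, for irreducible aperiodic sources, no finite memory gives a better exponent than memory size one. Their argument, which builds on the work of Merhav and Kontoyiannis [2] on zero-delay source codes, is the only one we know of. It cuts the source into sub-blocks separated by gaps and decouples them by a mixing theorem. It then applies a large deviations (LD) lower bound from the thesis [3] to the losses of the sub-blocks, and minimizes their moment-generating function by backward recursion. (Our description follows [1]; we have not seen [3].) The case of infinite memory is left open in [1].

The proof below needs no sub-blocks, mixing estimates, LD theorems or change of measure. We write down one bounded function of the current symbol and the accumulated excess loss. It vanishes when the excess is negative, and no prediction can shrink its expectation in one step by more than a prescribed factor. Iterating this inequality gives the converse. The memory size never enters, so infinite memory is covered as well.

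Several ingredients are borrowed. Equation (3.2) is the risk-sensitive optimality equation of Howard and Matheson [4], and we solve it by their policy improvement step; see also [5]. A duality between minimizing tail probabilities and risk-sensitive control is known for diffusion models of investment [6]. Lower bounds from subharmonic functions are standard (e.g., [7, Sec.5], for Markov-modulated walks). Our function combines a quadratic potential, as in Blackwell [8], with an eigenvector correction, as in Evans' perturbed test functions [9]. Its cutoff uses a logarithmic limit of eigenvectors, of the kind studied in [10].

## 2 Notations and Conventions

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary, irreducible, first-order Markov source over a finite alphabet $\mathcal X$ of size $A$. Its transition probabilities are $\Pi(y|x)$ and its stationary distribution is $\pi$, so that $\pi(x)>0$ for all $x$. Aperiodicity is not needed. The prediction alphabet $\hat{\mathcal X}$ is finite, of size $B$, and the loss function $\rho:\mathcal X\times\hat{\mathcal X}\to\mathbb R_+$ has maximum $D=d_{\max}$.

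A *predictor with memory size $k$* forms $\hat X_t=F_t(X_{t-k}^{t-1})$, where each $F_t$ belongs to the set $\mathcal F_k$ of functions $\mathcal X^k\to\hat{\mathcal X}$. For $k=\infty$, $F_t$ is any measurable function of the entire past. Given a loss level $d\in(0,d_{\max})$, put

$$g(y,b)=\rho(y,b)-d,\qquad S_0=0,\qquad S_n=\sum_{t=1}^n g(X_t,\hat X_t).$$

Thus $|g|\le D$, and the total loss is at least $nd$ exactly when $S_n\ge0$.

Vector inequalities are componentwise. The Perron–Frobenius theorem [11, Th.3.1.1] states that the spectral radius $\lambda$ of an irreducible nonnegative matrix $M$ is a positive eigenvalue, whose left and right eigenvectors are unique up to scaling and can be taken strictly positive. The left eigenvector is orthogonal to $Mh-\lambda h$ for every vector $h$. Hence

$$Mh\le\lambda h\quad\text{or}\quad Mh\ge\lambda h\qquad\Longrightarrow\qquad Mh=\lambda h. \tag{2.1}$$

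For $F\in\mathcal F_1$ and $\xi\ge0$, let $M_\xi(F)$ be the irreducible matrix with $(x,y)$ entry $\Pi(y|x)e^{\xi g(y,F(x))}$, and let $\lambda_\xi(F)$ be its spectral radius. Define

$$\lambda_\xi=\min_{F\in\mathcal F_1}\lambda_\xi(F),\qquad \theta=\inf_{\xi\ge0}\lambda_\xi .$$

The spectral radius is continuous in the entries and $\mathcal F_1$ is finite, so $\lambda_\xi$ is continuous in $\xi$. We set $-\ln0=\infty$.

## 3 Prediction Exponent of Predictors with Arbitrary Memory

As in [1], the prediction error exponent for memory size $k$ is

$$\mathcal J^k(d)=\limsup_{n\to\infty}\left[-\frac1n\ln\inf_{F_1,\dots,F_n\in\mathcal F_k}\Pr\{S_n\ge0\}\right].$$

**Theorem 1.** *In the setting of Section 2, for every $d\in(0,d_{\max})$ and every $k\in\{1,2,\dots\}\cup\{\infty\}$,*

$$\mathcal J^k(d)=\mathcal J^1(d)=-\ln\theta .$$

For finite $k$, the first equality is Theorem 1 of [1]. We give the proof and then read an optimal predictor off it.

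### 3.1 Proof

**Direct part.** Use one function $F\in\mathcal F_1$ at all times, which is allowed for every $k$. Let $\xi\ge0$, and let $h$ be the positive right eigenvector of $M_\xi(F)$ with $\max h=1$. By the Markov property, $E[e^{\xi S_n}h(X_n)]=\lambda_\xi(F)^nEh(X_0)$. Therefore

$$\Pr\{S_n\ge0\}\le Ee^{\xi S_n}\le\frac{\lambda_\xi(F)^n}{\min h}. \tag{3.1}$$

Since $F$ and $\xi$ are arbitrary, $\mathcal J^k(d)\ge-\ln\theta$.

**Converse part.** There is nothing to prove if $\theta=0$, so assume $\theta>0$.

**Lemma 1.** *There are positive vectors $h_\xi$, continuous in $\xi\ge0$, with $\max_x h_\xi(x)=1$ and*

$$\min_{b\in\hat{\mathcal X}}\sum_y\Pi(y|x)e^{\xi g(y,b)}h_\xi(y)=\lambda_\xi h_\xi(x)\qquad\text{for all }x. \tag{3.2}$$

*Proof.* Let $F$ attain $\lambda_\xi$, and let $h_\xi$ be the positive right eigenvector of $M_\xi(F)$ with maximum $1$. Let $G(x)$ be a minimizing $b$ on the left of (3.2). Then

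$$M_\xi(G)h_\xi\le M_\xi(F)h_\xi=\lambda_\xi h_\xi\le\lambda_\xi(G)h_\xi .$$

By (2.1), equality holds throughout, which gives (3.2).

Any nonnegative solution $h$ of (3.2) with maximum $1$ satisfies $M_\xi(F)h\ge\lambda_\xi h$. By (2.1) it is an eigenvector, and so it equals $h_\xi$. If $\xi_j\to\xi$, every limit point of the bounded sequence $h_{\xi_j}$ is such a solution. This proves continuity. $\square$

By (3.2), for each fixed $\xi$ the expectation of $e^{\xi S_t}h_\xi(X_t)$ is multiplied by at least $\theta$ at every step, whatever the prediction. To bound $\Pr\{S_n\ge0\}$ from below, we want a similar function that is bounded and vanishes at negative excess. We obtain one by letting $\xi$ decrease slowly, from a large value to zero, as the excess grows. Ending at zero makes the function bounded, and starting from a large value makes the cutoff cost little.

**Lemma 2.** *For every $\epsilon\in(0,\theta)$ there is a function $\Phi:\mathcal X\times\mathbb R\to[0,1]$ such that $\Phi(x,s)=0$ for $s<0$, $\Phi(x,0)>0$ for some $x$, and*

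$$\sum_y\Pi(y|x)\,\Phi\big(y,s+g(y,b)\big)\ge(\theta-\epsilon)\,\Phi(x,s)\qquad\text{for all }x,s,b. \tag{3.3}$$

*Proof.* Put $w_\xi(x,b,y)=e^{\xi g(y,b)}h_\xi(y)/h_\xi(x)$. By (3.2),

$$\sum_y\Pi(y|x)\,w_\xi(x,b,y)\ge\theta\qquad\text{for all }x,b\text{ and }\xi\ge0. \tag{3.4}$$

We first locate the cutoff. Equation (3.2) at a maximizer of $h_\xi$ gives $\lambda_\xi\le e^{\xi D}$. Keeping one term of the sum in (3.2) then gives $h_\xi(x)\ge\Pi(y|x)e^{-2\xi D}h_\xi(y)$ for all $x,y$. Apply this along a shortest path of possible transitions from $x$ to a maximizer of $h_\xi$. If $\delta$ is the smallest positive entry of $\Pi$, we get

$$(\delta e^{-2\xi D})^A\le h_\xi(x)\le1 .$$

Hence, along some sequence $\xi\to\infty$, the vectors $\xi^{-1}\ln h_\xi$ converge to a vector $v$ with $v\ge-2AD$ and $\max v=0$. Along this sequence, $\xi^{-1}\ln w_\xi(x,b,y)\to g(y,b)+v(y)-v(x)$. There are finitely many triples $(x,b,y)$, so we can fix $K>0$ such that

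$$w_K(x,b,y)<\epsilon\qquad\text{whenever}\quad g(y,b)+v(y)<v(x). \tag{3.5}$$

For $\eta>0$, let $\zeta(s)=\max\{K-\eta s,0\}$, and define

$$\Phi(x,s)=\begin{cases}h_{\zeta(s)}(x)\exp\Big\{-\displaystyle\int_s^\infty\zeta(u)\,du\Big\},& s+v(x)\ge0,\\[2mm] 0,& s+v(x)<0.\end{cases}$$

Then $0\le\Phi\le1$. Since $\max v=0$, $\Phi$ vanishes for $s<0$, and $\Phi(x,0)>0$ for some $x$.

Inequality (3.3) is trivial when $\Phi(x,s)=0$. So let $s+v(x)\ge0$, and write $s'=s+g(y,b)$. We claim that if $\eta$ is small enough, then for all such $(x,s)$ and all $b,y$,

$$\frac{\Phi(y,s')}{\Phi(x,s)}\ge w_{\zeta(s)}(x,b,y)-\epsilon. \tag{3.6}$$

*Case 1: $s'+v(y)\ge0$.* The left side of (3.6) equals

$$w_{\zeta(s)}(x,b,y)\cdot\frac{h_{\zeta(s')}(y)}{h_{\zeta(s)}(y)}\cdot\exp\Big\{\int_s^{s'}[\zeta(u)-\zeta(s)]\,du\Big\}.$$

Here $s,s'\ge0$, so $\zeta(s)$ and $\zeta(s')$ lie in $[0,K]$. They differ by at most $\eta D$, and the integral is at most $\eta D^2$ in absolute value. As $\ln h_\xi$ is uniformly continuous on $[0,K]$, the last two factors tend to $1$ uniformly when $\eta\to0$. As $w_\xi$ is bounded on $[0,K]$, (3.6) follows.

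*Case 2: $s'+v(y)<0$.* Now $s+g(y,b)+v(y)<0\le s+v(x)$. Thus (3.5) applies, and also $0\le s<(2A+1)D$. Hence $\zeta(s)$ is within $\eta(2A+1)D$ of $K$. By continuity of $w_\xi$ at $K$, the right side of (3.6) is negative for small $\eta$, while the left side is zero.

This proves the claim. Averaging (3.6) over $y$ with weights $\Pi(y|x)$, and using (3.4) with $\xi=\zeta(s)$, gives (3.3). $\square$

Now take any predictor, with any memory size. The past $X_{-\infty}^{t-1}$ determines $X_{t-1}$, $S_{t-1}$ and $\hat X_t$, and given this past, $X_t$ has law $\Pi(\cdot|X_{t-1})$. So (3.3) yields $E\Phi(X_t,S_t)\ge(\theta-\epsilon)E\Phi(X_{t-1},S_{t-1})$ for every $t\ge1$. Therefore

$$\Pr\{S_n\ge0\}\ge E\Phi(X_n,S_n)\ge(\theta-\epsilon)^n\sum_x\pi(x)\Phi(x,0). \tag{3.7}$$

The last sum is positive and depends on neither $n$ nor the predictor. Thus $\mathcal J^k(d)\le-\ln(\theta-\epsilon)$, and letting $\epsilon\to0$ proves Theorem 1. $\blacksquare$

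### 3.2 Predictor Design

The design in [1, Th.2] approaches the optimal exponent by using longer and longer sequences of prediction functions. The bounds above show that one function is enough.

**Theorem 2.** *In the setting of Section 2, let $d\in(0,d_{\max})$, and let $F^*$ minimize $\inf_{\xi\ge0}\lambda_\xi(F)$ over $F\in\mathcal F_1$. Then the time-invariant predictor $\hat X_t=F^*(X_{t-1})$ satisfies*

$$\lim_{n\to\infty}\Big[-\frac1n\ln\Pr\{S_n\ge0\}\Big]=\mathcal J^\infty(d).$$

*Proof.* We have $\inf_\xi\lambda_\xi(F^*)=\theta$, so by (3.1) the lower limit is at least $-\ln\theta=\mathcal J^\infty(d)$. The upper limit is at most $\mathcal J^\infty(d)$ by definition. $\square$

The function $F^*$ may depend on $d$. Finding it amounts to $B^A$ one-dimensional optimizations, none of which involves $n$. The value $-\ln\theta$ is the exponent computed in [1, Remark 1] for the best time-invariant predictor with memory size one, which is thus optimal among all predictors.

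**Remark 1.** The exponent can jump inside $(0,d_{\max})$. For independent fair bits, with $\hat{\mathcal X}=\{0,\tfrac12,1\}$ and $\rho(y,b)=|y-b|$, it is $0$ at $d=\tfrac12$ and infinite for $d>\tfrac12$. The proof never perturbs $d$, so such levels need no separate treatment.

**Remark 2.** Suppose that the source is stationary and Markov of order $m$, and that its $m$-tuples of positive probability form an irreducible chain. Apply Theorems 1 and 2 to that chain, with the loss depending on the last symbol of the tuple. It follows that a time-invariant predictor with memory size $m$ attains the optimal exponent among all predictors.
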